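# Size and Power of Scan Tests Calibrated from a Single Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent scan test for two-sample nonhomogeneous Poisson process (NHPP) data takes its critical value from a generalized extreme value (GEV) fit to the same window counts that it is testing. We determine its limiting size. We assume that the two samples have comparable sizes and that a window of length $\omega$ holds $n^{\kappa+o(1)}$ of the $n$ control points, $0<\kappa<1$. The fitting threshold is the upper $q$-quantile of the counts, with $q$ bounded below $1/2$ and $q\log(1/\omega)/\omega\to\infty$. If $q=\omega^{v+o(1)}$, then at every nominal level the size tends to one for $v<v_*$ and to zero for $v>v_*$, where $v_*$ is explicit. In particular, a fixed quantile such as 0.99 gives limiting size one.

If clusters are counted by blocks instead of runs, the size tends to the nominal level exactly when $\log_+(q/\omega)=o\{\log^{2/3}(1/\omega)\}$. Within this range, with $q/\omega\to\infty$, the power against a fixed-factor amplification spanning $d$ windows jumps from zero to one at $q=(1+d)\,\omega\log\log(1/\omega)$. The choice $q=\omega\log(1/\omega)$ makes the block test asymptotically exact and consistent against these amplifications.

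## 1 Introduction

A scan test searches for a local excess of events by recording the largest count in a moving window (Glaz et al. 2001). Its critical value usually comes from resampling, or from an approximation derived under a specified null model (Fang and Siegmund 2016). A cheaper possibility is to estimate the null tail from the observed counts themselves. Related ideas are used for anomaly detection in data streams (Siffer et al. 2017).

Duwage and Wu (2026) take this route for the tumor and normal read processes studied by Shen and Zhang (2012), using a calibration that they trace to earlier work of Wu and Li. They transform the case sample by the empirical distribution function of the controls. They then fit a GEV distribution to the window counts above a high quantile, and correct the fit by an estimated extremal index. The maximum under test is therefore part of the sample that produces its critical value. Their limit theorem describes the statistic under the oracle transformation, and the estimated critical value is examined numerically. This leaves a basic question. For which thresholds, if any, can a scan supply its own critical value?

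Several parts of extreme value theory bear on this question. Smith (1987) showed that normal tails are better approximated by a generalized Pareto law with a slightly negative shape than by their exponential limit; see Belzile and Davison (2026) for a review. Standard likelihood theory (Drees et al. 2004) requires the bias to be at most of the order of the sampling error. For $n$ normal observations this allows only $O(\log^2n)$ exceedances. De Valk (2016) and Albert et al. (2020) study how far a quantile approximation can be extrapolated. Peschel et al. (2026) address the zero $p$-values caused by a finite fitted endpoint, and Wheatley and Sornette (2015) study masking in outlier tests for exponential and Pareto tails. These works do not give the size or power of the present test. Here the exceedances are strongly dependent, the fitted model is misspecified, and the tested maximum constrains the support of the fit.

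We analyze the whole procedure, including the empirical transformation, the random threshold, the bootstrap and the global likelihood maximizer. For comparable sample sizes, polynomial window sizes and a diverging expected number of clusters, we obtain three results.

1. Apart from one critical threshold exponent, the original test has limiting size zero or one (Theorem 1).
2. With a block count of clusters, the limiting size has a closed form. This gives a necessary and sufficient condition for validity (Theorem 2).
3. A strong cluster can hide itself by inflating the fitted tail. We find the threshold at which this happens, including its constant (Theorem 3).

Section 2 describes the procedure and derives its size. Section 3 treats power under an embedded cluster, and Section 4 discusses the scope of the results.

## 2 Methodology

### 2.1 Problem formulation

The control and case samples come from independent NHPPs with intensities $\lambda_0$ and $\lambda_1$. We condition on their sizes $n=n_0$ and $n_1$. Under $H_0:\lambda_1=\rho\lambda_0$, both are i.i.d. samples from a continuous distribution $F_X$, which we may take to be uniform.

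Let $D_0,\dots,D_n$ be the numbers of cases in the gaps between the ordered controls. Thus $D_i$ cases are sent to $i/n$ by the empirical transformation. For a window length $\omega=k/n$, define
$$
S_i=D_i+\dots+D_{i+k-1},\qquad 0\le i<m=n-k+1 .
$$
This sequence lists the counts of all half-open windows of length $\omega$. The threshold $u$ is its $\lceil m(1-q)\rceil$-th smallest value. Write
$$
N=m/k,\qquad L=\log(1/\omega),\qquad r=q/\omega .
$$
We assume throughout that, as $n\to\infty$,

- **(A1)** $n_1/n$ has a limit in $(0,\infty)$, and $k=n^{\kappa+o(1)}$ for some $\kappa\in(0,1)$;
- **(A2)** $q\le q_0$ for some fixed $q_0<1/2$, and $rL\to\infty$.

The default window $\omega\asymp n^{-2/3}$ of Duwage and Wu has $\kappa=1/3$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $z$ by $\bar\Phi(z)=q$, and put
$$
a=z^{-2},\qquad K=Nz\phi(z)\asymp rz^2 .
$$
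For large $z$, the quantity $K$ is approximately the expected number of clusters above $u$. By (A2), $K\to\infty$. Passing to subsequences, we may suppose that $q=\omega^{v+o(1)}$ with $v\in[0,1]$. Then $z^2/(2L)\to v$ and $\log K/L\to1-v$.

The letters $c$ and $C$ denote positive constants that may change from line to line. We write "w.h.p." for "with probability tending to one". Limits of random quantities are in probability unless stated otherwise.

### 2.2 The calibration procedure

Let $n_u$ be the number of exceedances $S_i>u$, and let $n_c$ be the number of maximal runs of consecutive exceedances. Divide the indices into consecutive blocks of length $k$, and let $\tilde n_c$ be the number of blocks containing an exceedance.

**Algorithm 1** (Duwage and Wu 2026).

1. Set $\hat\theta=n_c/n_u$.
2. Draw $m$ values with replacement from $\{S_i\}$. Fit a GEV distribution $G$ by maximizing the point-process likelihood of the $n_u^*$ resampled values above $u$.
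3. Compute the $(1-\alpha)$-quantile of $G^{\hat\theta}$.
4. Repeat steps 2 and 3. Reject if $\max_iS_i$ exceeds the median of the resulting quantiles.

We call this the *runs test*. The *block test* uses the blocks estimator $\hat\theta=\tilde n_c/n_u$ instead (see Smith and Weissman 1994). As usual, the shape is restricted to $\xi\ge-1$, because the likelihood is unbounded otherwise. Any global maximizer may be used.

The procedure is location and scale equivariant, so we may standardize. Put $\nu=n_1/(n+1)$, $\sigma^2=\nu(1+\nu)$, and
$$
Z_i=\frac{S_i-k\nu}{\sigma\sqrt k},\qquad \hat z=\frac{u-k\nu}{\sigma\sqrt k},\qquad M=\max_iZ_i .
$$
The scaled excesses are the positive values of $y_i=z(Z_i-\hat z)$, and the largest is $y_+=z(M-\hat z)$. Let $P^*$ be the empirical law of the excesses in one bootstrap sample, and let $y_+^*$ be its largest point. Write $\langle\cdot\rangle$ for expectation under $P^*$, and $\mu_j=\langle y^j\rangle$.

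In its standard reparametrization, the point-process likelihood is
$$
e^{-\Lambda}\Lambda^{n_u^*}\prod h_{\xi,\tau}(y),\qquad h_{\xi,\tau}(y)=\tau^{-1}(1+\xi y/\tau)^{-1/\xi-1}.
$$
Thus $\hat\Lambda=n_u^*$, and $(\hat\xi,\hat\tau)$ maximizes $\langle\log h_{\xi,\tau}\rangle$. With $\hat\eta=-\hat\xi/\hat\tau$, the fitted cumulative hazard is
$$
H(y)=-\frac{\log(1-\hat\eta y)}{\hat\eta\hat\tau}.
$$
It is read as $y/\hat\tau$ if $\hat\eta=0$, and as $+\infty$ if $\hat\eta y\ge1$. Since $G=\exp(-n_u^*e^{-H})$ on this scale, the replicate's critical value is exceeded exactly when
$$
H(y_+)>\log(\hat\theta n_u^*)-\log t_\alpha,\qquad t_\alpha=-\log(1-\alpha). \tag{1}
$$

Each proof below shows that the decision (1) agrees w.h.p. with a decision that depends only on the data. By Markov's inequality, a strict majority of the replicates then agree with it w.h.p., whatever their number. It therefore suffices to study one replicate.

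### 2.3 The exceedances under the null

Let $\zeta(t)=W(t+1)-W(t)$, where $W$ is a standard Brownian motion. Its covariance is $(1-|t|)_+$. We use two classical results:
$$
P\Big(\max_{[0,1]}\zeta>x\Big)\sim x\phi(x)\quad\text{as }x\to\infty, \tag{2}
$$
$$
P\Big(\max_{[0,N]}\zeta\le x_N\Big)\to e^{-t}\quad\text{if } x_N\to\infty \text{ and } Nx_N\phi(x_N)\to t . \tag{3}
$$
They are due to Slepian (1961) and Pickands (1969), respectively.

**Lemma 1.** *Under $H_0$, the data can be coupled with $\zeta$ so that w.h.p.*
$$
\sup_{0\le t<N}|Z_{\lfloor kt\rfloor}-\zeta(t)|\le n^{-c}.
$$
*Consequently, $M\sim\sqrt{2L}$, and $\Xi=NM\phi(M)$ converges in law to a standard exponential variable.*

*Proof.* Extend the cases to an infinite i.i.d. sequence. For any $n'$, the gap counts of the first $n'$ cases are uniformly distributed over the nonnegative integer vectors with sum $n'$. Choose $n'$ independently, with the law of a sum of $n+1$ independent geometric variables of mean $\nu$ on $\{0,1,\dots\}$. The resulting gap counts $G_0,\dots,G_n$ are then i.i.d. geometric, with variance $\sigma^2$.

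W.h.p., $|n'-n_1|\le L\sqrt n$ and every window has $F_X$-mass at most $2\omega$. By the binomial Chernoff bound and a union bound, replacing $n_1$ by $n'$ changes all window counts by
$$
O_P(\omega L\sqrt n+L^2)=O_P(n^{-c}\sqrt k).
$$

The centered partial sums of the $G_i$ can be coupled with a Brownian motion of variance $\sigma^2$, with maximal error $O_P(\log n)$ (Komlós et al. 1976). This holds uniformly for $\nu$ in compact subsets of $(0,\infty)$ (Sakhanenko 1984). Rescaling time by $k$ and using the Brownian modulus of continuity gives the coupling. The remaining claims follow from (3). ∎

Put $\varepsilon=K^{-1/2}+n^{-c}$, with $c$ sufficiently small. Let $p_a$ be the density on $(0,\infty)$ proportional to $\exp(-y-ay^2/2)$.

**Lemma 2.** *Under $H_0$, the following hold.*

*(a) $z(\hat z-z)=O_P(\varepsilon)$, and $n_u^*\sim n_u\sim mq$.*

*(b) The distribution function of $P^*$, uniformly, and the moments $\mu_1,\dots,\mu_4$ differ from those of $p_a$ by $O_P(\varepsilon)$.*

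*(c) $\sup_{y>0}y^{-c}P^*(0,y]=O_P(1)$.*

*(d) $y_+\to\infty$, $y_+-y_+^*\to0$, and $ay_+\to v^{-1/2}-1\in[0,\infty]$. If $v=1$, then $y_+\sim\log K$ and*
$$
y_++ay_+^2/2=\log K-\log\Xi+o_P(1). \tag{4}
$$

*Proof.* Let $Nf$ be the occupation density of $\zeta$ on $[0,N]$. By the moment formulas for Gaussian local times (Geman and Horowitz 1980), $Ef(x)=\phi(x)$. Also, $N^2Ef(x)^2$ is the integral over $(s,t)\in[0,N]^2$ of the density of $(\zeta(s),\zeta(t))$ at $(x,x)$. Values at distance at least one are independent, and $1/(2-t)\ge1/2+t/4$ on $[0,1]$. Hence, for $x>0$,
$$
\operatorname{Var}f(x)\le\frac1{\pi N}\int_0^1\frac{e^{-x^2/(2-t)}}{\sqrt{t(2-t)}}\,dt\le\frac{C\phi(x)}{Nx}.
$$

Fix $b_0>0$ with $b_0\le z^2/2$ for all $n$. For $y\ge-b_0$, set
$$
\hat p(y)=\frac{f(z+y/z)}{zq},\qquad p(y)=\frac{\phi(z+y/z)}{zq}.
$$
Then $p=p_a$ on $(0,\infty)$, $p(y)\le Ce^{-y}$, and $\operatorname{Var}\hat p(y)\le Cp(y)/K$. Taking expectations gives
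$$
\int_{-b_0}^\infty(1+y^4)|\hat p-p|=O_P(K^{-1/2}),\qquad \int_{-b_0}^\infty\hat p^{\,2}=O_P(1). \tag{5}
$$
By Cauchy–Schwarz, the $\hat p$-mass of an interval of length $w$ is $O_P(\sqrt w)$, uniformly over intervals. Lemma 1 therefore yields
$$
\sup_{y\ge-b_0/2}\left|\frac{\#\{i:z(Z_i-z)>y\}}{mq}-\int_y^\infty\hat p\,\right|=O_P(n^{-c}). \tag{6}
$$

The function $\int_y^\infty p$ equals one at $y=0$, and its slope is bounded away from zero near that point. Thus (5) and (6) give $\hat b:=z(\hat z-z)=O_P(\varepsilon)$ and $n_u\sim mq$. Since $mq\ge n^c$, also $n_u^*\sim n_u$. This proves (a).

Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to the resampled exceedances. Together with (6), it places $P^*$ within Kolmogorov distance $O_P(n^{-c})$ of the law with density proportional to $\hat p(\cdot+\hat b)$ on $(0,\infty)$. Both laws are supported in $(0,CL]$ w.h.p., so (b) follows from (5). The same comparison gives $P^*(0,y]=O_P(\sqrt y+n^{-c})$ uniformly. The counts and $u$ are integers, so no excess is smaller than $z/(\sigma\sqrt k)\ge1/n$. This proves (c).

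For (d), note that $ay_+=(M-\hat z)/z$. This gives its limit, and it gives $y_+\to\infty$ when $v<1$. When $v=1$, substitute $M=z+(y_++\hat b)/z$ into
$$
K/\Xi=z\phi(z)/\{M\phi(M)\}
$$
and take logarithms to obtain (4). Finally, by Lemma 1 and the modulus of continuity, w.h.p. at least $\sqrt k$ of the $Z_i$ lie within $n^{-c}$ of $M$. The bootstrap misses all of them with probability at most $e^{-\sqrt k}$. ∎

### 2.4 Maximum likelihood estimation

We use the one-dimensional reduction of the likelihood described by Grimshaw (1993). Define
$$
T(\eta)=\Big\langle\int_0^y\frac{dx}{1-\eta x}\Big\rangle,\qquad \ell(\eta)=-\log T(\eta)+\eta T(\eta)-1 .
$$

**Lemma 3.** *For any sample of positive excesses, $\hat\tau\le e\mu_1$. If $\hat\xi>-1$, then the maximal mean log-likelihood is $\ell(\hat\eta)$, and*
$$
\hat\tau=T(\hat\eta),\qquad T'(\hat\eta)(1-\hat\eta\hat\tau)=\hat\tau^2. \tag{7}
$$
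*Suppose also that $P^*(0,y]\le Ay^c$ for all $y>0$, where $A\ge1$ and $0<c\le1$. If $s=-\hat\eta\ge1$, then*
$$
s^{c/2}\le2A\{1+\log(1+s\mu_1)\}. \tag{8}
$$

*Proof.* For $\xi\ge-1$ we have $h_{\xi,\tau}\le1/\tau$. Comparison with the best exponential fit gives $-\log\hat\tau\ge-\log\mu_1-1$.

In the coordinates $(\eta,\tau)$, the mean log-likelihood is $-\log\tau+\eta T(\eta)-T(\eta)/\tau$. A maximizer with $\hat\xi>-1$ is interior, and differentiation gives (7).

For $\hat\eta=-s<0$, the second equation in (7) is equivalent to
$$
\langle(1+sy)^{-1}\rangle\,\{1+\langle\log(1+sy)\rangle\}=1 .
$$
Splitting at $y=s^{-1/2}$ bounds the first factor by $2As^{-c/2}$. Jensen's inequality bounds the second factor and gives (8). ∎

The next lemma evaluates the fitted tail at the observed maximum.

**Lemma 4.** *Under $H_0$, the following hold.*

*(a) If $v\le1/4$, then $H(y_+)/L\to\infty$.*

*(b) If $1/4<v<1$, then $\hat\eta\sim a$ and $H(y_+)/L\to-2v\log(2-v^{-1/2})$.*

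*(c) If $v=1$, then*
$$
H(y_+)=\log K-\log\Xi+\{1+o_P(1)\}\frac{(\log K)^3}{12L^2}+o_P(1).
$$

*Proof.* Pass to a subsequence on which $a\to a_\infty<\infty$.

**Step 1: $\hat\eta\to0$.** The fitted support must contain the bootstrap sample, so $\hat\eta\le1/y_+^*\to0$. By Lemma 3, $\hat\xi\ge-e\mu_1/y_+^*$, so (7) holds w.h.p. By (8) and Lemma 2(c), the negative part of $\hat\eta$ is $O_P(1)$.

By Lemma 2(b), $\ell$ converges uniformly on compact subsets of $(-\infty,0]$ to its analogue $\ell_\infty$ for the density $p_{a_\infty}$. Let $\tilde p$ be the exponential density with the same mean as $p_{a_\infty}$. If $a_\infty>0$, then $\log(p_{a_\infty}/\tilde p)$ is strictly concave, so $p_{a_\infty}-\tilde p$ has the sign pattern $-,+,-$. It follows that
$$
\int\psi\,p_{a_\infty}\le\int\psi\,\tilde p\quad\text{for every convex }\psi \tag{9}
$$
(Karlin and Novikoff 1963), with strict inequality for $\psi(y)=y^2$. If $a_\infty=0$, then (9) is an equality.

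For $\xi>0$, the function $\log h_{\xi,\tau}$ is convex. By (9) and Gibbs' inequality,
$$
\int p_{a_\infty}\log h_{\xi,\tau}\le\int\tilde p\log h_{\xi,\tau}<\int\tilde p\log\tilde p=\ell_\infty(0).
$$
Thus $\ell_\infty(\eta)<\ell_\infty(0)$ for every $\eta<0$. Since $\ell(\hat\eta)\ge\ell(0)$, we conclude that $\hat\eta\to0$.

**Step 2: the likelihood equation.** Put $B=\hat\eta^2\langle y^4/(1-\hat\eta y)\rangle$. If $\hat\eta>0$, the series $T(\eta)=\sum_{j\ge1}\eta^{j-1}\mu_j/j$ gives
$$
T'(\hat\eta)=\tfrac12\mu_2+\tfrac23\mu_3\hat\eta+R,\qquad \tfrac34B\le R\le B,
$$
$$
\hat\tau=\mu_1+\tfrac12\mu_2\hat\eta+O_P(\hat\eta^2+|\hat\eta|B).
$$
If $\hat\eta\le0$, Taylor's theorem gives the same expansions, with both $R$ and $B$ of order $O_P(\hat\eta^2)$. By (7), $T'(\hat\eta)=O_P(1)$, and hence $B=O_P(1)$. Substitution in (7) yields, w.h.p.,
$$
\Delta_0+\Delta_1\hat\eta+\vartheta B=O_P(\hat\eta^2),\qquad \tfrac12\le\vartheta\le2, \tag{10}
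$$
where $\Delta_0=\frac12\mu_2-\mu_1^2$ and $\Delta_1=\frac23\mu_3-\frac32\mu_1\mu_2$.

If $a_\infty>0$, the strict form of (9) shows that $\Delta_0$ has a negative limit. If $a_\infty=0$, the first three moments of $p_a$ are $1-2a+O(a^2)$, $2-10a+O(a^2)$ and $6+O(a)$. Therefore
$$
\Delta_0=-a+O_P(a^2+\varepsilon),\qquad \Delta_1=1+O_P(a+\varepsilon).
$$
Recall that $B\ge0$, and that $B=O_P(\hat\eta^2)$ when $\hat\eta\le0$. So (10) first gives $\hat\eta=O_P(a+\varepsilon)$, and then
$$
\hat\eta+\vartheta B=a+O_P(a^2+\varepsilon). \tag{11}
$$

**Step 3: $v>1/4$.** Here $a_\infty=0$, and $\varepsilon y_+^3\to0$ by Lemma 2(d). By (11),
$$
\hat\eta y_+\le v^{-1/2}-1+o_P(1),
$$
and the constant on the right is less than one. Hence $B=O_P(\hat\eta^2)$, and
$$
\hat\eta=a+O_P(a^2+\varepsilon),\qquad \hat\tau=1+O_P(a+\varepsilon).
$$
If $v<1$, then $\varepsilon=o(a)$ and $1/a\sim2vL$, which proves (b). If $v=1$, then $ay_+\to0$, and expanding the logarithm in $H$ gives
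$$
H(y_+)=y_++\tfrac12ay_+^2+\{1+o_P(1)\}\tfrac13a^2y_+^3+o_P(1).
$$
Now (4) and $a\sim1/(2L)$ prove (c).

**Step 4: $v\le1/4$.** Here $\varepsilon\le n^{-c}$. The $p_a$-mass above $y_+^*/2$ is $\bar\Phi\{(M+z)/2+o_P(1)\}/q$. This is at most $n^{-c}$ w.h.p., because $(1+\sqrt v)/2>\sqrt v$. By Lemma 2(b), a bound of the same form holds for $P^*$.

Put $g=1-\hat\eta y_+^*$. Splitting $B$ at $y_+^*/2$ and using $y_+^*\le CL$, we obtain, for some fixed $c_1>0$,
$$
B\le O_P(\hat\eta^2)+n^{-2c_1}/g\quad\text{w.h.p.}
$$

Suppose first that $g\le n^{-c_1}$. Then
$$
H(y_+)\ge H(y_+^*)\ge c_1(\log n)/(\hat\eta\hat\tau),
$$
and (a) follows because $\hat\eta\hat\tau\to0$.

Otherwise, $B\le O_P(\hat\eta^2)+n^{-c_1}$. If $a_\infty>0$, this contradicts (10). If $a_\infty=0$, then (11) gives $\hat\eta\sim a$, since $a\ge c/L$. For $v<1/4$ this contradicts $\hat\eta y_+^*\le1$. For $v=1/4$ it gives $g\to0$ and $H(y_+^*)\sim(L/2)\log(1/g)$. This completes the proof of (a). ∎

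### 2.5 The number of clusters

**Lemma 5.** *Under $H_0$, the following hold.*

*(a) If $z\to\infty$, then $\tilde n_c/K\to1$.*

*(b) If $z\to\infty$, then $n_c/K\to\infty$.*

*(c) If $r\ge L^4$, then $n_c\asymp N\sqrt k\,\phi(z)$ w.h.p. In particular,*
$$
\frac{\log n_c}{L}\to1-v+\frac{\kappa}{2(1-\kappa)} .
$$

*Proof.* Fix $w\in(0,1]$. For (a) and (b), we use Lemma 1 and the fact that $z(\hat z-z)\to0$.

(a) W.h.p., $\tilde n_c$ lies between the numbers of unit intervals on which $\zeta$ exceeds $z+w/z$ and $z-w/z$, up to one incomplete block. By (2), these counts have means asymptotic to $Ke^{-w}$ and $Ke^{w}$. Each is a sum of 1-dependent indicators, so its variance is at most three times its mean. Apply Chebyshev's inequality and let $w\downarrow0$.

(b) Put $t_0=w^2/z^2$ and
$$
A_j=\{\zeta(jt_0)<z-w/z,\ \ \zeta((j+1)t_0)>z+w/z\}.
$$
W.h.p., $n_c$ is at least the number of $A_j$ that occur within $[0,N)$. Given $\zeta(jt_0)\in[z-2w/z,z-w/z)$, the second inequality in $A_j$ has probability at least $\bar\Phi(4)$. Hence $P(A_j)\ge\bar\Phi(4)w\phi(z)/z$. The expected number of these events is thus at least $cK/w$, with $c$ independent of $w$.

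If $|i-j|t_0\le1$, bounding the tail of the sum of the two right endpoint values gives
$$
P(A_i\cap A_j)\le\bar\Phi(z)e^{-w^2|i-j|/4}.
$$
The events are independent once $|i-j|t_0\ge1+t_0$, and the one remaining lag contributes at most $\bar\Phi(z)$. The variance of the count is therefore $O(K)$ for fixed $w$. Apply Chebyshev's inequality and let $w\downarrow0$.

(c) The vector $(D_i)$ has the law of i.i.d. geometric variables $(G_i)$ conditioned on their sum being $n_1$. This event has probability at least $c/\sqrt n$. By Lemma 2(a) and a union bound, it suffices to work in the i.i.d. model, with a fixed integer $u$ whose standardized value is within $1/z$ of $z$, and to obtain failure probability $e^{-cL^2}$.

Up to an error of one, $n_c$ counts the upcrossings $S_{i-1}\le u<S_i$. With $Q=G_1+\dots+G_{k-1}$,
$$
P(S_0\le u<S_1)=\sum_{j\ge0}P(Q=u-j)\,P(G_0\le j)\,P(G_k>j)\asymp\frac{\phi(z)}{\sqrt k}.
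$$
Here Stirling's formula for the negative binomial probabilities applies uniformly to $j\le L^2$, and the other terms are negligible. Thus $En_c\asymp N\sqrt k\,\phi(z)$.

Let $U_j$ count the upcrossings at times in $(jk,(j+1)k]$. On this interval, $S_i-S_{jk}$ is a random walk with i.i.d. symmetric steps. Its point probabilities after $l\ge1$ steps are $O(l^{-1/2})$. From any starting point, its expected number of upcrossings of a given level in $k$ steps is therefore at most $C\sqrt k$.

By Markov's inequality and the strong Markov property, that number exceeds $\sqrt kL^2$ with probability at most $e^{-cL^2}$. Outside an event of probability $e^{-cL^2}$, the walk stays within distance $kL^2$ of zero. A union bound over levels now gives
$$
P(U_j>\sqrt kL^2)\le e^{-cL^2}.
$$

The $U_j$ with even $j$ are independent, as are those with odd $j$. Truncate them at $\sqrt kL^2$ and apply the Chernoff bound to each of the two sums. A deviation by half the mean has probability at most $2\exp\{-cN\phi(z)/L^2\}$. Since $N\phi(z)\ge cr\ge cL^4$, the claim follows. ∎

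### 2.6 The limiting size

For $1/4<v\le1$, define
$$
\Psi(v)=v-1-2v\log(2-v^{-1/2}).
$$
With $\beta=v^{-1/2}-1$, this equals $2(1+\beta)^{-2}\sum_{j\ge3}\beta^j/j$. Hence $\Psi$ decreases strictly from $\infty$ to $0$ on $(1/4,1]$. Let $v_*\in(1/4,1)$ be the unique solution of
$$
\Psi(v_*)=\frac{\kappa}{2(1-\kappa)} .
$$
For $\kappa=1/3$, we have $v_*\approx0.321$.

**Theorem 1.** *Assume $H_0$, (A1), (A2) and $q=\omega^{v+o(1)}$. For every $\alpha\in(0,1)$,*
$$
P(\text{the runs test rejects})\longrightarrow\begin{cases}1,&0\le v<v_*,\\0,&v_*<v\le1.\end{cases}
$$
*In particular, the size tends to one for every fixed $q\in(0,1/2)$.*

*Proof.* By (1) and Lemma 2(a), the test compares $H(y_+)$ with $\log n_c+O_P(1)$. If $v\le1/4$, it rejects w.h.p. by Lemma 4(a), because $\log n_c\le\log n=O(L)$.

If $1/4<v\le1$ and $r\ge L^4$, Lemmas 4 and 5(c) give
$$
\frac{H(y_+)-\log n_c}{L}\to\Psi(v)-\frac{\kappa}{2(1-\kappa)} .
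$$
This limit is positive for $v<v_*$ and negative for $v>v_*$.

If $r<L^4$, then $v=1$, and $H(y_+)=\log K+O_P(1)$ by Lemma 4(c). By Lemma 5(b), the test accepts w.h.p. ∎

**Remark 1.** The two limits come from errors of opposite sign. Counting runs treats the many small recrossings within one excursion as separate clusters, which makes the test conservative. The fitted tail is too short, which makes it liberal. For $1/4<v<1$, Lemma 4(b) places the fitted endpoint at
$$
\hat z+1/(z\hat\eta)\sim2z,
$$
twice the standardized threshold. For $v<1/4$, the maximum lies beyond $2z$. Step 4 then shows that the fitted endpoint is pushed just past the bootstrap maximum, so the observed maximum looks almost impossible under its own fit.

The block test removes the first error. Write $\log_+x=\max(\log x,0)$.

**Theorem 2.** *Assume $H_0$, (A1) and (A2), and suppose that*
$$
\frac{(\log_+r)^3}{12L^2}\to\gamma\in[0,\infty].
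$$
*Then, for every $\alpha\in(0,1)$,*
$$
P(\text{the block test rejects})\longrightarrow1-(1-\alpha)^{\exp(\gamma)} .
$$
*Consequently, under (A1) and (A2), the block test has limiting size $\alpha$ if and only if $\log_+r=o(L^{2/3})$.*

*Proof.* We may assume that $v$ exists. If $v<1$, then $\gamma=\infty$. For $v\le1/4$, the test rejects w.h.p. as before. For $1/4<v<1$, Lemmas 4(b) and 5(a) give
$$
\{H(y_+)-\log\tilde n_c\}/L\to\Psi(v)>0,
$$
so it again rejects w.h.p.

Let $v=1$. Since $\log K=\log_+r+O(\log L)$, we have $(\log K)^3/(12L^2)\to\gamma$. By Lemmas 4(c) and 5(a), condition (1) becomes
$$
\log\Xi<\log t_\alpha+\{1+o_P(1)\}\frac{(\log K)^3}{12L^2}+o_P(1).
$$
By Lemma 1, its probability tends to $1-\exp(-t_\alpha e^\gamma)$, which is the stated limit. The equivalence follows by taking subsequences. ∎

**Remark 2.** Theorem 2 uses the null model only through the coupling in Lemma 1 and the fact that the counts are integers. It therefore also holds when the $D_i$ are i.i.d. with any fixed nondegenerate law on $\{0,1,\dots\}$ having a finite exponential moment. The mean and variance of that law need not be known. The block test thus adjusts automatically to overdispersion of this kind.

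## 3 Power under an Embedded Cluster

Theorem 2 favors high thresholds. Under an alternative, however, a high threshold gives the cluster a large share of the data used for fitting. Consider
$$
\lambda_1(t)=\rho\lambda_0(t)\{1+\delta\,\mathbf 1(t\in I)\}, \tag{12}
$$
where $F_X(I)$ is an interval of length $d\omega$ inside $[1/4,3/4]$, and $\delta,d>0$ are fixed. This signal is very strong. It makes $M$ of order $\sqrt k$, whereas the null maximum is of order $\sqrt{\log n}$.

**Theorem 3.** *Assume (12), (A1), $r\to\infty$ and $\log r=O(L^{2/3})$. For every $\alpha\in(0,1)$,*
$$
P(\text{the block test rejects})\longrightarrow\begin{cases}0,&\limsup r/\log L<1+d,\\1,&\liminf r/\log L>1+d.\end{cases}
$$
*In the first case, the power of the runs test also tends to zero.*

*Proof.* **Step 1: the exceedances.** The case density is a mixture. We may therefore regard the cases as a null sample together with $J\sim\delta d\nu k$ extra points, drawn from $F_X$ restricted to $I$. Condition on $J$, and standardize using the size $n_1-J$ of the null sample. Write $S_i=S_i^0+E_i$, where $E_i$ counts the extra points in window $i$.

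The interval $I$ contains $(d+o_P(1))k$ controls. The windows that meet $I$ thus form an index interval $\mathcal I$ of length $(1+d+o_P(1))k$, and $E_i=0$ outside $\mathcal I$. Let $j_i$ be the distance from $i\in\mathcal I$ to the nearer end of $\mathcal I$. Applying the DKW inequality within $I$, to the controls and to the extra points, gives
$$
c\min(j_i,k)-O_P(\sqrt k)\le E_i\le J\qquad\text{uniformly on }\mathcal I. \tag{13}
$$

Since $|\mathcal I|=o_P(mq)$, applying (5) and (6) to $S^0$ shows that still $z(\hat z-z)\to0$ and $n_u\sim mq\sim rk$. Only a bounded number of blocks meet $\mathcal I$. The proof of Lemma 5(a) then gives
$$
\tilde n_c\sim K\sim2rL. \tag{14}
$$

The standardized null path is $O_P(\sqrt L)$ in absolute value. By (13), w.h.p. $y_+\le L\sqrt k$, and on $\mathcal I$:

- $y_i\ge1$ for all but $O(k^{3/4})$ indices;
- $y_i\ge\sqrt k/L$ for all but $O(k/L)$ indices.

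Separate the bootstrap excesses drawn from outside and inside $\mathcal I$, and write
$$
P^*=(1-\pi)P_0+\pi P_1,\qquad \pi=\frac{1+d+o_P(1)}r .
$$
By (5), (6) and Markov's inequality, $P_0$ has mean $O_P(1)$. The law $P_1$ gives mass $1-o_P(1)$ to $[\sqrt k/L,\,y_+]$. Only a fraction $O(k^{-1/4})$ of the exceedances come from $\mathcal I$ and are smaller than one. The proof of Lemma 2(c) therefore remains valid.

**Step 2: the fit.** At $\xi=\tau=1$, the mean log-likelihood is
$$
-2\langle\log(1+y)\rangle\ge-O_P(1+\pi L)=-o_P(L).
$$
For $-1\le\xi\le0$, the density $h_{\xi,\tau}$ is log-concave and nonincreasing. Hence
$$
\langle\log h_{\xi,\tau}\rangle\le\log h_{\xi,\tau}(\mu_1)\le-\log\mu_1 .
$$
W.h.p., $\mu_1\ge c\sqrt k/(rL)$, so $\log\mu_1\ge cL$. It follows that $\hat\xi>0$ w.h.p. Put $s=-\hat\eta>0$.

Since $h_{\xi,\tau}\le1/\tau$, the likelihood bound above also gives $\log\hat\tau\le o_P(L)$. By (7),
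$$
\hat\tau=\frac{\langle\log(1+sy)\rangle}{s}\ge\frac{\mu_1}{1+sy_+}.
$$
Thus $\log(1+sy_+)\ge cL$ w.h.p. On the other hand, (8) and $\mu_1\le n$ give $\log(1+s)=O_P(\log L)$.

By (7) again,
$$
\frac1{H(y_+)}=\frac{\langle\log(1+sy)\rangle}{\log(1+sy_+)} .
$$
By Jensen's inequality, the contribution of $P_0$ to this ratio is $O_P(\log L/L)$. For $y\ge\sqrt k/L$, we have $\log(1+sy)\ge\log(1+sy_+)-2\log L$. The contribution of $P_1$ is therefore $\pi\{1+o_P(1)\}$. Hence
$$
\frac1{H(y_+)}=\frac{1+d+o_P(1)}r+O_P\Big(\frac{\log L}L\Big). \tag{15}
$$

**Step 3: the decision.** By (1) and (14), the block test compares $H(y_+)$ with $\log(rL)+O_P(1)$. Equation (15) and the assumptions on $r$ give
$$
\frac{\log(rL)}{H(y_+)}=\{1+d+o_P(1)\}\frac{\log L}r+o_P(1).
$$
This proves both limits.

Finally, a block containing an exceedance either consists entirely of exceedances or contains an endpoint of a run. So $\tilde n_c\le2n_c+n_u/k+1$, and (14) gives $n_c\ge K/3$ w.h.p. The runs test therefore also accepts w.h.p. in the first case. ∎

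**Remark 3 (Choice of the threshold).** By Theorems 2 and 3, under (A1) the block test has limiting size $\alpha$, and is consistent against (12) for all fixed $\delta$ and $d$, whenever
$$
\frac{q}{\omega\log\log(1/\omega)}\to\infty\qquad\text{and}\qquad\log\frac q\omega=o\{\log^{2/3}(1/\omega)\}.
$$
A simple choice is $q=\omega\log(1/\omega)$. The first condition cannot be weakened to $q/\omega\to\infty$. When it fails, Theorem 3 produces an amplification of fixed factor and fixed relative length that is missed along a subsequence, however large that factor is.

## 4 Summary and Discussion

Under (A1) and (A2), a scan can supply its own critical value, but only for a narrow range of thresholds. The original calibration has limiting size zero or one except at a single threshold exponent, and fixed quantiles give size one. Counting clusters by blocks restores the nominal size when the threshold is high enough. If the threshold is too high, a strong cluster masks itself. The useful thresholds are tied to the window length, and no fixed quantile is among them.

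These results are asymptotic, and we have not run simulations. They do not contradict the simulations of Duwage and Wu. Those use $q=0.01$ and $\omega\in\{0.005,0.01,0.05\}$, so that $K$ is only about 12, 6 and 1. For $q=0.01$ and $\kappa=1/3$, the first-order boundary $q=\omega^{v_*}$ is reached near $\omega=6\times10^{-7}$. This suggests that the inflation matters most for scans with millions of windows, such as fine scans of a whole genome.

We have not treated the boundary cases $v=v_*$ and $r\sim(1+d)\log L$, windows of subpolynomial size, or bounded $K$. Nor have we treated power for bounded $r$, where the cluster can supply all of the exceedances.

## References

Albert C, Dutfoy A, Girard S (2020) Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* 23:349–380

Belzile LR, Davison AC (2026) Choosing the threshold in extreme value analysis. arXiv:2606.28540

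de Valk C (2016) Approximation of high quantiles from intermediate quantiles. *Extremes* 19:661–686

Drees H, Ferreira A, de Haan L (2004) On maximum likelihood estimation of the extreme value index. *Ann Appl Probab* 14:1179–1201

Duwage AR, Wu TL (2026) Scan statistics for nonhomogeneous Poisson processes with extreme-value calibration and application to CNV detection. arXiv:2606.13973

Fang X, Siegmund D (2016) Poisson approximation for two scan statistics with rates of convergence. *Ann Appl Probab* 26:2384–2418

Geman D, Horowitz J (1980) Occupation densities. *Ann Probab* 8:1–67

Glaz J, Naus J, Wallenstein S (2001) *Scan Statistics*. Springer, New York

Grimshaw SD (1993) Computing maximum likelihood estimates for the generalized Pareto distribution. *Technometrics* 35:185–191

Karlin S, Novikoff A (1963) Generalized convex inequalities. *Pacific J Math* 13:1251–1279

Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Z Wahrsch Verw Gebiete* 34:33–58

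Peschel S, Boulesteix AL, von Mutius E, Müller CL (2026) permApprox: a general framework for accurate permutation p-value approximation. arXiv:2602.22975

Pickands J (1969) Asymptotic properties of the maximum in a stationary Gaussian process. *Trans Amer Math Soc* 145:75–86

Sakhanenko AI (1984) Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst Mat (Novosibirsk)* 3:4–49

Shen JJ, Zhang NR (2012) Change-point model on nonhomogeneous Poisson processes with application in copy number profiling by next-generation DNA sequencing. *Ann Appl Stat* 6:476–496

Siffer A, Fouque PA, Termier A, Largouët C (2017) Anomaly detection in streams with extreme value theory. *Proc 23rd ACM SIGKDD*, 1067–1075

Slepian D (1961) First passage time for a particular Gaussian process. *Ann Math Statist* 32:610–612

Smith RL (1987) Estimating tails of probability distributions. *Ann Statist* 15:1174–1207

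Smith RL, Weissman I (1994) Estimating the extremal index. *J R Stat Soc B* 56:515–528

Wheatley S, Sornette D (2015) Multiple outlier detection in samples with exponential and Pareto tails: redeeming the inward approach and detecting dragon kings. arXiv:1507.08689
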